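# Sharp Bounds on the Sample Complexity of Optimizing a Convex Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to minimize a convex function $f:[0,1]^n\to[0,1]$ to error $\epsilon$, under the most favorable sampling distribution. Balkanski and Singer showed that polynomially many samples cannot improve the trivial error $1/2$ by more than $O(n^{-1/3})$, even for a PAC learnable class. We show that for every $\epsilon<1/2$ the logarithm of the sample complexity is $\Theta(\log n+n\log\frac1{2\epsilon})$. In particular, polynomially many samples achieve error $1/2-\eta$ if and only if $\eta=O(\log n/n)$. We also locate the base of the exponential: for all but a vanishing proportion of small $\epsilon$, it is within $o(1)$ of the integer $\lceil1/\epsilon\rceil-1$. The lower bounds hold for classes of convex functions that are properly PAC learnable in polynomial time.

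**Keywords:** Convex optimization, optimization from samples, PAC learning, non-adaptive queries

## 1. Introduction

This paper is about minimizing a convex cost when all evaluation points are fixed before any value is seen. An engineer who can run only one batch of experiments is in this position, and so is an analyst who works from old records. Balkanski and Singer (2017) showed that polynomially many such observations can be almost useless for optimization, even when they suffice to predict the cost. We ask how many observations a given error requires. The next example shows why counting regions of the domain does not answer this question.

### 1.1. Returning the best sample can be exponentially wasteful

For $n\ge2$ and $v\in\{0,1\}^n$, let
$$f_v(x)=\max_i|x_i-v_i|.$$
A point $x$ satisfies $f_v(x)<1/2$ for at most one $v$. An algorithm that returns its best sample therefore needs $\Omega(2^n)$ samples to beat error $1/2$. Yet $n$ values determine $v$. Start from the center of the cube and set coordinate $i$ to $1$. The value is then $1$ if $v_i=0$ and $1/2$ otherwise. Thus a sample far from the minimizer can reveal where the minimizer is, and a lower bound has to account for this.

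### 1.2. Optimization from samples

Let $K=[0,1]^n$, and let $\mathcal C$ be the class of continuous convex functions $f:K\to[0,1]$.

**Definition 1** *For $\mathcal F\subseteq\mathcal C$, the sample complexity $m(\mathcal F,\epsilon)$ is the least $m$ for which some distribution $\mathcal D$ on $K$ and some randomized algorithm have the following property. For every $f\in\mathcal F$, given $m$ i.i.d. samples $(x,f(x))$ with $x\sim\mathcal D$, the algorithm returns $\tilde x\in K$ with $f(\tilde x)-\min f\le\epsilon$ with probability at least $2/3$.*

The center of the cube always has error at most $1/2$, so only $\epsilon<1/2$ is of interest. The proof of Balkanski and Singer gives a lower bound of $e^{\Omega(n^{1/3})}$ at error $1/2-O(n^{-1/3})$. Retuning it gives $e^{\Omega(\eta^2n)}$ at error $1/2-\eta$. Their learner for the hard class takes exponential time, and their efficient learner applies to a variant that is only approximately convex.

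*How many samples does error $\epsilon$ cost, and is the cost lower for efficiently learnable functions?*

### 1.3. Main result

Throughout the paper we write
$$1/\epsilon=k+\theta,\qquad k\ge2\text{ an integer},\quad 0<\theta\le1 .$$

**Theorem** *There are absolute constants $C,n_0$ with the following property. For every $\epsilon\in(0,1/2)$ there is a class $\mathcal F\subseteq\mathcal C$, properly PAC learnable in polynomial time for fixed $\epsilon$, such that both $m=m(\mathcal F,\epsilon)$ and $m=m(\mathcal C,\epsilon)$ satisfy:*

*(a) For all $n\ge n_0$, with absolute implied constants,*
$$\log m=\Theta\Big(\log n+n\log\frac1{2\epsilon}\Big).$$

*(b) For fixed $\epsilon$ and $n\to\infty$,*
$$k-\min\Big\{1,\frac{C}{k\theta^4}\Big\}-o(1)\ \le\ m^{1/n}\ \le\ \min\big\{k,\,(k-1)e^{9\theta}\big\}+o(1).$$

*Part (a) already holds for a class whose learner is also polynomial in $1/\epsilon$.*

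The theorem has three consequences.

- For $0<\eta\le1/4$, error $1/2-\eta$ costs $n^{\Theta(1)}e^{\Theta(\eta n)}$ samples. The exponent is linear in $\eta$, and the limit of polynomially many samples is $\eta=\Theta(\log n/n)$.
- For every integer $k\ge2$, the infimum of the bases $b$ for which $b^n$ samples beat error $1/k$ by a constant is exactly $k-1$. The barrier at $1/2$ is the first of an infinite sequence.
- As $k\to\infty$, the base follows a staircase. It is $k-1+o(1)$ when $\theta\ll1/k$, and $k-o(1)$ when $\theta\gg k^{-1/4}$.

We do not determine the base exactly at a fixed $\epsilon$, nor the shape of the transition between two steps.

### 1.4. Technical overview

Each hard function is the maximum of a function $g$, which the algorithm may know, and a hidden function $h$, which determines the minimizer. A sample exposes $h$ only if $h>g$ at that point.

Near error $1/2$, we take $g$ to be a maximum over a random half of the coordinates and $h$ to be a shifted average over the other half. To expose $h$, a sample must place its $\Omega(\eta n)$ largest deviations in the second half. This event has probability $e^{-\Omega(\eta n)}$, whereas concentration alone gives $e^{-\Omega(\eta^2n)}$.

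The staircase needs a finer construction. There, $g$ vanishes on a simplex with constantly many vertices, spread in nearly orthogonal directions, and $h$ selects a vertex. To expose $h$, a sample must either come very close to the simplex, or come slightly less close and correlate with one of these directions. We arrange for both options to cost about $k^n$ samples.

For the upper bound, we split the coordinates into $b$ blocks and find, in each block, a small box on which $f$ is low. The average of the centers of these boxes improves on the grid guarantee by a term of order $1/b$, at a cost of roughly $3^{n/b}$ points per grid point.

### 1.5. Related work

**Optimization from samples.** The closest work is Balkanski and Singer (2017), whose theorem is the convex impossibility result quoted in the recent study of Qian et al. (2026). We take from it the indistinguishability and gap conditions, the masking of one function by another, and the plan of learning by classification followed by regression.

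**Non-adaptive convex optimization.** In fixed dimension, it is classical that non-adaptive methods converge much more slowly than adaptive ones; see Nemirovski and Yudin (1983) and Novak (1996). Smith et al. (2017) and Duchi et al. (2018) prove lower bounds exponential in the dimension for Lipschitz convex functions and few rounds, by hiding the minimizer in a small random region. Section 2.3 uses the same idea. We do not claim as new the order $(1/\epsilon)^{\Theta(n)}$ for small $\epsilon$, or the grid bound of Lemma 16. Our contributions are the matching bounds near $1/2$, the location of the base, and efficient learnability.

**Parallel convex optimization.** Nemirovski (1994), Balkanski and Singer (2018), Bubeck et al. (2019), and Diakonikolas and Guzmán (2020) bound the number of rounds needed with polynomially many queries per round. Nearly orthogonal random directions are standard there, and our $g$ plays a role similar to the wall function of Bubeck et al.

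## 2. Lower bounds for convex optimization from samples

This section gives a hardness lemma and applies it to three constructions. All three lie in the following classes. Fix an integer $J\ge1$ and a real $L\ge1$. An affine function $\ell(x)=\langle w,x\rangle+c$ is *admissible* if $\|w\|_1\le L$ and $\ell\le1$ on $K$. It is *sparse* if $w$ has at most $J$ nonzero entries. The class $\mathcal F_{J,L}\subseteq\mathcal C$ consists of all functions
$$\max(0,\ell_0,\ell_1,\dots,\ell_N),$$
where $N$ is arbitrary, every $\ell_i$ is admissible, and $\ell_1,\dots,\ell_N$ are sparse.

### 2.1. A general hardness lemma

**Lemma 2** *Let $f=\max(g,h)$ be a random member of $\mathcal F$ with $\min f=0$, where $g$ is determined by a random variable $\omega$. Suppose that:*

1. ***Indistinguishability.*** *For every $x\in K$, $\Pr[h(x)>g(x)]\le p$.*
2. ***Gap.*** *For every $\omega$ and $x\in K$, $\Pr[f(x)\le\epsilon\mid\omega]\le q$.*

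*Then any algorithm that uses $m$ samples from any distribution has, on some $f\in\mathcal F$, probability at most $q+mp$ of achieving error $\epsilon$. In particular, if $q\le1/2$ then $m(\mathcal F,\epsilon)\ge1/(6p)$.*

**Proof** Run the algorithm a second time, with the same points and coins but with labels from $g$, and let $x'$ be its output. Given $\omega$, the point $x'$ is independent of $f$, so $\Pr[f(x')\le\epsilon]\le q$. The sample points are independent of $(g,h)$, so the two runs see different labels with probability at most $mp$. Hence the success probability, averaged over $f$, is at most $q+mp$. ∎

The proof applies equally to any random list of $m$ non-adaptive queries.

### 2.2. The construction for errors close to 1/2

**The partition.** Let $n\ge2$, $d=\lfloor n/2\rfloor$, and $0<\eta<1/2$. Choose a $d$-element set $A\subseteq[n]$ and a vertex $v\in\{0,1\}^n$, uniformly and independently. Let $B=[n]\setminus A$ and $\omega=(A,(v_i)_{i\in B})$.

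**The functions.** The functions $u_i(x)=|x_i-v_i|$ are affine on $K$. Set
$$g(x)=\max_{i\in B}u_i(x),\qquad h(x)=\frac1d\sum_{i\in A}u_i(x)-\eta .$$
Then $f=\max(g,h)\in\mathcal F_{1,1}$ and $f(v)=0$.

**Lemma 3** *For every $x$, $\Pr[h(x)>g(x)]\le2\cdot4^{-\eta d}$.*

**Proof** The events $u_i(x)<1/2$ are independent, and each has probability at most $1/2$. Hence $\Pr[g(x)<1/2]\le2^{-d}\le4^{-\eta d}$.

Suppose that $h(x)>g(x)\ge1/2$. Then $\sum_{i\in A}(u_i(x)-g(x))>\eta d$, and each term is at most $1/2$. So at least $s=\lfloor2\eta d\rfloor+1$ indices satisfy $u_i(x)>g(x)$, and no index in $B$ does. Sort $[n]$ by decreasing $u_i(x)$, breaking ties by index. The first $s$ indices must all lie in $A$. This order is independent of $A$, so the event has probability at most $(d/n)^s\le4^{-\eta d}$. ∎

**Lemma 4** *For every $\omega$, $x$, and $\gamma>0$, $\Pr[f(x)\le1/2-\eta-\gamma\mid\omega]\le\min\{1/2,e^{-2\gamma^2d}\}$.*

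**Proof** Given $\omega$, the quantity $h(x)-(1/2-\eta)$ is an average of $d$ independent symmetric variables in $[-1/2,1/2]$. Symmetry gives the first bound, and Hoeffding's inequality gives the second. ∎

**Theorem 5** *With $m$ samples from any distribution, the worst-case probability of achieving error $1/2-\eta-\gamma$ on $\mathcal F_{1,1}$ is at most $\min\{1/2,e^{-2\gamma^2d}\}+2m\,4^{-\eta d}$. Consequently, for every $\epsilon\in(0,1/2)$,*
$$m(\mathcal F_{1,1},\epsilon)\ge\tfrac1{12}\,2^{(1-2\epsilon)\lfloor n/2\rfloor}.$$

**Proof** Combine Lemmas 2, 3, and 4. For the last claim, take $\eta=1/2-\epsilon-\gamma$ and let $\gamma\to0$. ∎

When $\epsilon$ is extremely close to $1/2$, a counting argument is stronger.

**Proposition 6** *For every $\epsilon<1/2$, $m(\mathcal F_{1,1},\epsilon)\ge(n-1)/\log_2(2n)$.*

**Proof** Take $f_v$ from Section 1.1 with $v$ uniform, and fix the sample points and coins. Each label has at most $2n$ possible values, so there are at most $(2n)^m$ possible outputs. Each output succeeds for at most one $v$. Thus $2/3\le(2n)^m2^{-n}$. ∎

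### 2.3. The construction for errors below 1/3

Take integers $r\ge2$ and $1\le s\le d<n$ with $r\epsilon<1$. For $a\in[0,1]$ let
$$\phi_a(z)=\max\Big(\frac{z-a}{1-a},\frac{a-z}{a}\Big),$$
omitting a term whose denominator is zero. For $i>d$, draw $a_i$ independently and uniformly from $\{j/(r-1):0\le j\le r-1\}$, and let $\omega=(a_i)_{i>d}$. Independently, draw a uniform $s$-element set $S\subseteq[d]$. Define
$$g(x)=\max\Big(\max_{i>d}\phi_{a_i}(x_i),\ \frac1d\sum_{i\le d}x_i-\frac sd\Big),\qquad h(x)=\frac1r\max_{i\in S}(1-x_i).$$
Then $f=\max(g,h)\in\mathcal F_{1,r}\subseteq\mathcal F_{1,1/\epsilon}$. It vanishes at the point whose first $d$ coordinates are the indicator of $S$ and whose other coordinates are the $a_i$.

**Lemma 7** *The conditions of Lemma 2 hold with $p=r^{d-n}$ and $q=\big(\frac{\epsilon+s/d}{1-r\epsilon}\big)^s$.*

**Proof** For $a=j/(r-1)$, the set $\{z\in[0,1]:\phi_a(z)<1/r\}$ is the interior of $[j/r,(j+1)/r]$ relative to $[0,1]$. These $r$ sets are disjoint. Since $h\le1/r$, we get $\Pr[h(x)>g(x)]\le r^{d-n}$.

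If $f(x)\le\epsilon$, then the mean of $x_1,\dots,x_d$ is at most $\epsilon+s/d$, and $x_i\ge1-r\epsilon$ for all $i\in S$. The first condition does not involve $S$. When it holds, at most a fraction $\frac{\epsilon+s/d}{1-r\epsilon}$ of the indices in $[d]$ satisfy $x_i\ge1-r\epsilon$. The probability that $S$ consists of such indices is at most $q$. ∎

**Theorem 8** *If $\epsilon\le1/16$ and $n\ge5$, then $m(\mathcal F_{1,1/\epsilon},\epsilon)\ge\frac16\lfloor1/(4\epsilon)\rfloor^{n-4}$. For every fixed $\epsilon<1/3$, there is $c_\epsilon>0$ such that $m(\mathcal F_{1,1/\epsilon},\epsilon)\ge c_\epsilon(k-1)^n$ for large $n$.*

**Proof** For the first claim, take $r=\lfloor1/(4\epsilon)\rfloor$, $s=1$, and $d=4$. Then $q\le5/12$.

For the second, take $r=k-1$, so that $1-r\epsilon=(1+\theta)\epsilon$. Choose $s$ with $\big(\frac{1+\theta/2}{1+\theta}\big)^s\le1/2$, and let $d=\lceil2s/(\epsilon\theta)\rceil$. Then $q\le1/2$, and $d$ does not depend on $n$. In both cases apply Lemma 2. ∎

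### 2.4. The construction that nearly matches grid search

We now raise the base from $k-1$ to almost $k$. Assume $k\theta^4\ge10^5$. We use the following parameters, all independent of $n$:
$$\tau=\frac1{k+3\theta/4},\qquad t_0=\frac1{k+\theta/2},\qquad \lambda_0=\frac{t_0}{1-t_0},\qquad \mu=\frac{\theta\lambda_0}6,$$
$$\beta=\frac{10^5}{k\theta^2}\le1,\qquad J=\Big\lceil\frac{4096}{\epsilon^2\theta^2}\Big\rceil,\qquad \zeta=\frac1J .$$

**The simplex.** Let $\nu$ be the uniform distribution on the union of the $k$ intervals
$$[r\lambda_0+\mu,\ r\lambda_0+2\mu],\qquad r=0,\dots,k-1 .$$
Since $(k-1)\lambda_0+3\mu=1$ and $\lambda_0\ge1/k$, interval $r$ lies in both $[\mu,1-\mu]$ and $[r/k,(r+1)/k]$. Let $\rho(z)=\max(0,4-16|z-1/2|)$, a probability density supported on $[1/4,3/4]$.

We generate a set $A\subseteq[n]$ and vectors $a,\sigma^1,\dots,\sigma^J$, independently across coordinates $i$.

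- With probability $\beta$, put $i$ in $A$. Draw $a_i$ from $\rho$, and draw independent uniform signs $\sigma^1_i,\dots,\sigma^J_i$.
- Otherwise, draw $a_i$ from $\nu$ and set every $\sigma^j_i$ to $0$.

Let $\omega$ denote these data. For a probability vector $\pi$ on $[J]$, put
$$y^\pi=a+\frac18\sum_j\pi_j\sigma^j .$$
Let $Y\subseteq[\mu,1-\mu]^n$ be the set of all $y^\pi$. Write $\rho_\pi$ for the density of $y_i^\pi$ given $i\in A$. It is an average of translates of $\rho$. Hence it is $16$-Lipschitz and at most $4$, and it is supported in $[1/8,7/8]$. Fix a finite $\mu\zeta$-net $\Pi$ of the probability vectors on $[J]$, in the $\ell_1$ norm.

**Definition 9** *The data $\omega$ are* balanced *if*

1. *$|A|\ge\beta n/2$;*
2. *$|\langle\sigma^j,\sigma^{j'}\rangle|\le\zeta|A|$ for all $j\ne j'$;*
3. *$\sum_{i=1}^n\rho_\pi(y^\pi_i)\le(1+5\beta)n$ for all $\pi\in\Pi$.*

**The functions.** For balanced $\omega$, define
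$$g(x)=\min\{t\in[0,1]:x\in(1-t)Y+tK\},\qquad h_j(x)=\tau\Big(1-\frac8{|A|}\langle\sigma^j,x-a\rangle\Big).$$
Both functions vanish at $a+\sigma^j/8$. The hard instance is $f=\max(g,h_j)$, where $\omega$ is conditioned on being balanced and $j\in[J]$ is uniform and independent. The next two lemmas are proved in Appendix A.

**Lemma 10** *For large $n$, the data are balanced with probability at least $1/2$, and in that case $\max(g,h_j)\in\mathcal F_{J,1/\mu}$ for every $j$.*

**Lemma 11** *There are an absolute constant $C_1$ and a constant $C_\epsilon$ such that, for every $x$ and $j$,*
$$\Pr[\omega\text{ is balanced and }h_j(x)>g(x)]\le C_\epsilon\,k^{-n}e^{C_1\beta^2n}.$$

The gap condition follows from near-orthogonality.

**Lemma 12** *If $\omega$ is balanced, then every $x\in K$ has $h_j(x)\le\epsilon$ for at most $J/2$ indices $j$.*

**Proof** Each row of the Gram matrix of the $\sigma^j$ has absolute sum at most $2|A|$, so the matrix has norm at most $2|A|$. Therefore
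$$\sum_j\langle\sigma^j,x-a\rangle^2\le2|A|\sum_{i\in A}(x_i-a_i)^2\le2|A|^2 .$$
Since $1-\epsilon/\tau=\epsilon\theta/4$, the inequality $h_j(x)\le\epsilon$ forces $\langle\sigma^j,x-a\rangle\ge\epsilon\theta|A|/32$. At most $2048/(\epsilon\theta)^2\le J/2$ indices can satisfy this. ∎

**Theorem 13** *There is an absolute constant $C\ge10^5$ such that, for fixed $\epsilon$ with $k\theta^4\ge10^5$,*
$$\liminf_{n\to\infty}\ m(\mathcal F_{J,1/\mu},\epsilon)^{1/n}\ge k-\frac C{k\theta^4}.$$

**Proof** By Lemmas 10, 11, and 12, we may apply Lemma 2 with $q=1/2$ and $p=2C_\epsilon k^{-n}e^{C_1\beta^2n}$. The limit inferior is at least $ke^{-C_1\beta^2}\ge k-C_1k\beta^2$, and $k\beta^2=10^{10}/(k\theta^4)$. ∎

## 3. Efficient learnability of the hard functions

In this section we show that the hard classes can be learned in polynomial time with no perturbation of their values.

**Definition 14** *An algorithm properly PAC learns $\mathcal F$ from $m(\alpha,\delta)$ samples if the following holds for all $\alpha,\delta\in(0,1)$, all $f\in\mathcal F$, and all $\mathcal D$. Given that many samples, with probability at least $1-\delta$ it returns $\tilde f\in\mathcal F$ with $\mathbb E_{x\sim\mathcal D}|\tilde f(x)-f(x)|\le\alpha$.*

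A sample does not say which affine piece produced its value. It is enough to decide whether a sparse piece *could* have produced it. Call an admissible affine function *feasible* if it is at most $f$ at every sample point.

> **Algorithm 1** (a learner for $\mathcal F_{J,L}$)
>
> 1. For each sample $x$ and each set $T$ of $\min(J,n)$ coordinates, look for a feasible function that depends only on $T$ and equals $f$ at $x$. If there is one, keep it and mark $x$.
> 2. Find one feasible function that equals $f$ at every unmarked sample, and keep it.
> 3. Return the maximum $\tilde f$ of $0$ and the kept functions.

Admissibility is the pair of constraints $\|w\|_1\le L$ and $c+\sum_i\max(w_i,0)\le1$. So the algorithm solves at most $mn^J+1$ linear programs of polynomial size. For fixed $J$, it runs in time polynomial in the length of its input.

**Theorem 15** *Algorithm 1 properly PAC learns $\mathcal F_{J,L}$ from $(2nL/\alpha)^{O(J)}\log(2/\delta)$ samples.*

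**Proof** Write $f=\max(0,\ell_0,\dots,\ell_N)$. Every piece, including $0$, is feasible. A sample at which a sparse piece attains the maximum is therefore marked, and $\ell_0$ is a valid choice in step 2. So the algorithm returns some $\tilde f\in\mathcal F_{J,L}$ that agrees with $f$ on all samples.

The rest is an Occam argument (Blumer et al., 1987). Given a member of $\mathcal F_{J,L}$, delete its pieces that are negative throughout $K$. The remaining coefficients lie in $[-L,L]$. Round them to multiples of $\alpha/(4(n+1))$, which changes the function by at most $\alpha/4$ everywhere. Each coefficient now has $M=O(nL/\alpha)$ possible values, so there are at most $n^JM^{J+1}$ possible sparse pieces. The set $\mathcal N$ of rounded functions thus satisfies
$$\ln|\mathcal N|\le n^JM^{J+1}+\ln(1+M^{n+1})=(2nL/\alpha)^{O(J)}.$$

Call $u\in\mathcal N$ bad if $\Pr_{\mathcal D}[|u-f|>\alpha/4]>\alpha/2$. If $m\ge\frac2\alpha\ln(|\mathcal N|/\delta)$, then with probability at least $1-\delta$ no bad $u$ is within $\alpha/4$ of $f$ on all samples. In that case the rounding of $\tilde f$ is not bad. Hence $|\tilde f-f|\le\alpha/2$ outside a set of probability at most $\alpha/2$, and $|\tilde f-f|\le1$ everywhere. ∎

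## 4. Optimization of convex functions from samples

We now give upper bounds for all $f\in\mathcal C$. Let $x^\star$ be a minimizer, and write
$$f^\star=f(x^\star),\qquad Q_t=(1-t)x^\star+tK,\qquad G_r=\{1/r,\dots,(r-1)/r\}^n .$$

**Lemma 16** *For $t\in[0,1]$ we have $f\le f^\star+t$ on $Q_t$. For every integer $r\ge2$, the cube $Q_{1/r}$ meets $G_r$. Consequently $m(\mathcal C,\epsilon)\le2k^n$.*

**Proof** By convexity, $f\le(1-t)f^\star+t$ on $Q_t$. Each side of $Q_{1/r}$ is a closed subinterval of $[0,1]$ of length $1/r$, so it contains one of $1/r,\dots,(r-1)/r$.

Thus one of the $k^n$ points of $G_{k+1}$ has error at most $1/(k+1)\le\epsilon$. Draw $2k^n$ uniform samples from this grid and return the best. That point is missed with probability at most $e^{-2}$. ∎

To do better, we start from the coarser grid $G_k$. Put $t=1/k$. Split $[n]$ into $b\le n$ blocks $B_1,\dots,B_b$, each of size at most $\lceil n/b\rceil$. For $p\in G_k$ and $\sigma\in\{\pm1\}^n$, define the boxes
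$$R_j(p,\sigma)=\Big\{p+\frac t2\sum_{i\in B_j}z_i\sigma_ie_i:\ z_i\in[0,1]\Big\}\subseteq K .$$
Let $P$ be the set of all their vertices. Then $|P|\le b\,(k-1)^n\,3^{\lceil n/b\rceil}$.

> **Algorithm 2** (given the values of $f$ on $P$)
>
> 1. Let $V(p,\sigma)$ be the largest value of $f$ at a vertex of $R_1(p,\sigma),\dots,R_b(p,\sigma)$.
> 2. Choose $(p,\sigma)$ minimizing $V$, and return $\tilde x=p+\frac t{4b}\sigma$.

**Lemma 17** *Algorithm 2 has error at most $1/(k+\frac1{4b})$.*

**Proof** Take $p\in G_k\cap Q_t$. Each side of $Q_t$ extends at least $t/2$ from $p_i$ in some direction $\sigma_i$. For these signs, all $b$ boxes lie in $Q_t$. Hence the pair chosen by the algorithm has $V\le f^\star+t$.

The point $\tilde x$ is interior to $K$, so $f$ has a subgradient $w$ there. Let $\ell(x)=f(\tilde x)+\langle w,x-\tilde x\rangle$, so that $\ell\le f$. Let $c_j$ be the center of the chosen box $R_j$. The maximum of $\ell$ on $R_j$ is attained at a vertex, so
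$$\ell(c_j)+\frac t4\sum_{i\in B_j}|w_i|\le V\le f^\star+t .$$
The average of the $c_j$ is $\tilde x$. Averaging over $j$ therefore gives
$$f(\tilde x)+\frac t{4b}\|w\|_1\le f^\star+t .$$
We also have $f(\tilde x)-f^\star\le\langle w,\tilde x-x^\star\rangle\le\|w\|_1$. Hence $(f(\tilde x)-f^\star)(1+\frac t{4b})\le t$. ∎

**Theorem 18** *Let $N=3n\big((k-1)e^{9\theta}\big)^n$. Then $m(\mathcal C,\epsilon)\le\lceil N\ln(3N)\rceil$.*

**Proof** If $\theta>1/4$, then $N\ge2k^n$ and Lemma 16 suffices. Otherwise take $b=\min\{n,\lfloor1/(4\theta)\rfloor\}$. By Lemma 17, the error is at most $\epsilon$. Since $\lceil n/b\rceil\le8\theta n+1$ and $3^8<e^9$, we have $|P|\le N$. The stated number of uniform samples from $P$ covers $P$ with probability at least $2/3$. ∎

**Proof of the main theorem** Take $\mathcal F=\mathcal F_{J,1/\mu}$ from Section 2.4 if $k\theta^4\ge10^5$, and $\mathcal F=\mathcal F_{1,1/\epsilon}$ otherwise. In both cases $\mathcal F_{1,1/\epsilon}\subseteq\mathcal F\subseteq\mathcal C$. The learnability claims follow from Theorem 15.

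For part (b), the upper bounds are Lemma 16 and Theorem 18. The lower bound $k-1$ comes from Theorem 8 if $k\ge3$, and from Proposition 6 if $k=2$. The other lower bound is stronger only when $k\theta^4>C$, and then Theorem 13 applies.

For part (a), put $\Lambda=\ln\frac1{2\epsilon}$. If $k=2$, then $\Lambda=\ln(1+\theta/2)\ge\theta/3$, and Theorem 18 gives $\ln m=O(\ln n+n\Lambda)$. If $k\ge3$, then $\ln k\le\ln(1/\epsilon)\le3\Lambda$, and Lemma 16 gives the same bound.

The lower bound in (a) uses only $\mathcal F_{1,1/\epsilon}$. If $\epsilon\ge1/16$, then $1-2\epsilon\ge\Lambda/8$, and we apply Theorem 5. If $\epsilon<1/16$, then $\lfloor1/(4\epsilon)\rfloor\ge1/(5\epsilon)\ge e^{\Lambda/2}$, and we apply Theorem 8. In both cases $\ln(12m)=\Omega(n\Lambda)$. For $n\ge n_0$, Proposition 6 gives $m\ge\max\{12,\sqrt n\}$. Together these give $\ln m=\Omega(\ln n+n\Lambda)$. ∎

## References

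E. Balkanski and Y. Singer. The sample complexity of optimizing a convex function. In *COLT*, 2017.

E. Balkanski and Y. Singer. Parallelization does not accelerate convex optimization: Adaptivity lower bounds for non-smooth convex minimization. arXiv:1808.03880, 2018.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Information Processing Letters*, 24, 1987.

S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. In *NeurIPS*, 2019.

J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *Journal of Machine Learning Research*, 21, 2020.

J. Duchi, F. Ruan, and C. Yun. Minimax bounds on stochastic batched convex optimization. In *COLT*, 2018.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10, 1994.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

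E. Novak. On the power of adaption. *Journal of Complexity*, 12, 1996.

C. Qian, C.-G. Wang, R.-X. Tan, and K. Xue. Rethinking learnability in offline data-driven optimization. arXiv:2609.01493, 2026.

A. Smith, A. Thakurta, and J. Upadhyay. Is interaction necessary for distributed private learning? In *IEEE Symposium on Security and Privacy*, 2017.

## Appendix A. Missing analysis from Section 2.4

In this appendix, probabilities refer to the unconditioned distribution of $\omega$, and the constants in $O(\cdot)$ are absolute.

### A.1. Proof of Lemma 10

**Balance.** The measure $\nu$ gives mass $1/k$ to each cell $[r/k,(r+1)/k]$. Since $\rho_\pi$ is a $16$-Lipschitz density on $[0,1]$, we have $\int\rho_\pi\,d\nu\le1+16/k$. Hence
$$\mathbb E\,\rho_\pi(y_i^\pi)\le(1-\beta)(1+16/k)+4\beta\le1+4\beta .$$
Also $\Pr[i\in A]=\beta$, and $\mathbb E\,\sigma^j_i\sigma^{j'}_i=0$ for $j\ne j'$. The number of conditions in Definition 9 does not depend on $n$. By the law of large numbers, they all hold with probability tending to $1$.

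**Membership.** The gradient of $h_j$ has $\ell_1$ norm $8\tau\le1$. Since $|x_i-a_i|\le3/4$ for $i\in A$, we have $h_j\le7\tau\le1$. So $h_j$ is admissible. It remains to write $g$ as a maximum of sparse admissible functions.

Assume $n\ge J$. For $|T|=J$, define $g_T$ on $[0,1]^T$ in the same way as $g$, using the projection $Y_T$ of $Y$. For $t\in[0,1]$, we have $g(x)\le t$ exactly when the $n$ convex sets
$$\{\pi:\ x_i\in(1-t)y^\pi_i+[0,t]\},\qquad i\in[n],$$
have a common point. They lie in an affine space of dimension $J-1$. By Helly's theorem, they have a common point exactly when every $J$ of them do. Thus $g(x)=\max_Tg_T(x_T)$.

The graph of $g_T$ is the lower boundary of the polytope
$$\operatorname{conv}\big((Y_T\times\{0\})\cup([0,1]^T\times\{1\})\big).$$
So $g_T$ is the maximum of finitely many affine functions $\ell\le g_T\le1$, each equal to $g_T$ at some interior point $x$ of the cube. At such a point, $t=g_T(x)<1$. Write $x=(1-t)y+tz$ with $y\in Y_T$ and $z\in[0,1]^T$. Then $t=\ell(x)\le(1-t)\ell(y)+t$, so $\ell(y)\ge0$. The cube contains $y+[-\mu,\mu]^T$, so $\mu\|\nabla\ell\|_1\le1$. ∎

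### A.2. Proof of Lemma 11

Fix $x$ and $j$. We first cover the event by a bounded number of simpler events, and then bound each of them by an exponential moment.

**Discretization.** Suppose that $\omega$ is balanced and $h_j(x)>g(x)$. Let $t$ be the least element of $\{t_0,t_0+\zeta,t_0+2\zeta,\dots\}$ with $t\ge g(x)+\zeta$. Since $g(x)<7\tau$, we have $t<1$.

Choose $y\in Y$ with $x\in(1-g(x))y+g(x)K$, and choose $\pi\in\Pi$ with $\|y-y^\pi\|_\infty\le\mu\zeta$. As $y^\pi\in[\mu,1-\mu]^n$, we have $y\in(1-\zeta)y^\pi+\zeta K$. The sets $(1-t)y^\pi+tK$ increase with $t$, so $x\in(1-t)y^\pi+tK$. Equivalently,
$$y_i^\pi\in I_i:=\{u\in[0,1]:x_i\in(1-t)u+[0,t]\}\quad\text{for all }i. \tag{1}$$
The interval $I_i$ contains $x_i$ and has length at most $\lambda:=t/(1-t)$. All its points are within $t$ of $x_i$. Define
$$\Delta=\frac1{t_0}-\frac1t\ge0,\qquad Z_i=\frac{\sigma_i^j(y^\pi_i-x_i)}t,\qquad Z=\sum_iZ_i .$$
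Under (1), $|Z_i|\le1$ and $Z\le|A|$.

Suppose $t>t_0$. The minimality of $t$ and the second balance condition give
$$t-2\zeta<g(x)<h_j(x)\le\tau\Big(1-\pi_j+\zeta+\frac{8tZ}{|A|}\Big).$$
Divide by $\tau t$. Since $1/\tau-1/t=\theta/4+\Delta$ and $3\zeta/(\tau t)\le3\zeta/\epsilon^2\le\theta/8$, we obtain
$$\frac{8Z}{|A|}>\frac\theta8+\Delta+\frac{\pi_j}t .$$
In particular, $\Delta\le8$ and $\pi_j\le8t$.

Call a pair $(\pi,t)$ from the two nets *relevant* if $t=t_0$, or if $\Delta\le8$ and $\pi_j\le8t$. The number of relevant pairs is bounded in terms of $\epsilon$ alone. Put $\xi=0$ if $t=t_0$, and $\xi=\theta/512$ otherwise. By the first and third balance conditions, some relevant pair satisfies both (1) and
$$\xi Z\ge\frac{\xi\beta n}{16}\Big(\frac\theta8+\Delta\Big),\qquad \sum_i\rho_\pi(y_i^\pi)\le(1+5\beta)n. \tag{2}$$
It therefore suffices to show that a fixed relevant pair satisfies (1) and (2) with probability at most $k^{-n}e^{O(\beta^2)n}$.

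**One coordinate.** Fix a relevant pair. Then $\lambda=1/(k-1+\theta/2-\Delta)$, so $k\lambda=1+O(1/k)$ and $\lambda\le2/k$. We bound
$$M_i=\mathbb E\Big[\mathbf 1\{y_i^\pi\in I_i\}\exp\big(\xi Z_i-\beta\rho_\pi(y^\pi_i)\big)\Big].$$
The term $-\beta\rho_\pi$ will cancel the advantage of placing $x_i$ where $\rho_\pi$ is large. Let $D=\rho_\pi(x_i)\le4$. On $I_i$ we have $|\rho_\pi-D|\le32/k$.

Given $i\notin A$, we have $Z_i=0$ and $y_i^\pi\sim\nu$. The support of $\nu$ is contained in a set of period $\lambda_0$ that has length $\mu$ in each period, and the density of $\nu$ on its support is $1/(k\mu)$. Since $\lambda-\lambda_0=\Delta\lambda\lambda_0$,
$$\nu(I_i)\le\frac1k\Big(1+\frac{\lambda-\lambda_0}\mu\Big)\le\frac1k\Big(1+\frac{12\Delta}{k\theta}\Big). \tag{3}$$

Given $i\in A$, the probability that $y_i^\pi\in I_i$ is at most $\lambda(D+32/k)=(D+O(1/k))/k$. Let $\rho^+$ and $\rho^-$ be the densities of $y^\pi_i$ given $\sigma_i^j=1$ and $\sigma_i^j=-1$. They are $16$-Lipschitz and differ by a translation of $\pi_j/4$. Hence
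$$\mathbb E\big[\mathbf 1\{y_i^\pi\in I_i\}Z_i\,\big|\, i\in A\big]=\frac12\int_{I_i}\frac{u-x_i}t\big(\rho^+(u)-\rho^-(u)\big)\,du\le2\pi_j\lambda .$$
If $\xi\ne0$, then $\pi_j\le8t$, and this bound is $O(1/k^2)$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get
$$\mathbb E\big[\mathbf 1\{y_i^\pi\in I_i\}e^{\xi Z_i}\,\big|\, i\in A\big]\le\frac1k\big(D+4\xi^2+O(1/k)\big). \tag{4}$$

Combining (3) and (4), and using $1+z\le e^z$,
$$\begin{aligned}kM_i&\le e^{-\beta D+32\beta/k}\Big(1-\beta+\frac{12\Delta}{k\theta}+\beta D+4\beta\xi^2+O(\beta/k)\Big)\\&\le\exp\Big(-\beta+\frac{12\Delta}{k\theta}+4\beta\xi^2+O(\beta/k)\Big).\end{aligned}$$

**Combining the coordinates.** By independence and Markov's inequality, the probability of (1) and (2) is at most
$$\exp\Big(\beta(1+5\beta)n-\frac{\xi\beta n}{16}\Big(\frac\theta8+\Delta\Big)\Big)\prod_iM_i\ \le\ k^{-n}e^{En},$$
where
$$E=5\beta^2+O(\beta/k)+\beta\xi\Big(4\xi-\frac\theta{128}\Big)+\Delta\Big(\frac{12}{k\theta}-\frac{\beta\xi}{16}\Big).$$
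If $t=t_0$, then $\xi=\Delta=0$, and the last two terms vanish. Otherwise $4\xi=\theta/128$ and
$$\frac{\beta\xi}{16}=\frac{10^5}{8192\,k\theta}>\frac{12}{k\theta},$$
so both terms are at most zero. Since $1/k\le\beta$, we conclude that $E\le C_1\beta^2$ for an absolute constant $C_1$. A union bound over the relevant pairs completes the proof. ∎
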